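\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\op}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\Risk}{\operatorname{Risk}}

\title{Covariance Decomposition into Sparse Markov and Independence Models\\ Requires Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When the degree and the condition number are bounded, a sparse precision matrix on $p$ variables can be estimated entrywise from $O(\log p)$ samples, and so can a sparse covariance matrix. Janzamin and Anandkumar introduced an identifiable model $\Sigma=J^{-1}-R$ that combines the two, and obtained the same sample complexity under additional incoherence conditions. We show that without these conditions every estimator needs polynomially many samples, and we determine the worst-case exponent. For every $\eps>0$, more than $p^{1-\eps}$ samples are needed to estimate one prescribed entry of $J$ or $R$ to constant accuracy. This holds for bounded-degree models that lie within $\eps$ of the identity, have a known chordal Markov graph, and have a Markov part satisfying the incoherence condition of the graphical lasso. Conversely, $O(p\log p)$ samples suffice. If all nonzero residual entries have constant size, the exponent drops to exactly $1/2$: recovering the residual graph needs $p^{1/2-\eps}$ samples, and a new estimator achieves it with $O(\sqrt p\log^2p)$.
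\end{abstract}

\section{Introduction}

Covariance estimation with far fewer samples than variables is possible when the model is sparse. Zeros in the covariance matrix express marginal independence, and zeros in the precision matrix express conditional independence. In both cases the statistical limits are well understood. For well-conditioned models of bounded degree, $n$ samples determine every entry to accuracy $O(\sqrt{\log p/n})$ \cite{BL,CLL,RSZZ}. The analysis of the graphical lasso uses a mutual incoherence condition \cite{RWRY}, but other estimators attain this rate without it.

Janzamin and Anandkumar \cite{JA} combine the two kinds of sparsity by writing $\Sigma=J^{-1}-R$. The Markov component $J$ is sparse, with off-diagonal entries clipped at a level $\lambda$. The residual component $R$ is supported on the clipped entries. They prove that this decomposition is unique, and that a convex program estimates both components at rate $\sqrt{\log p/n}$ once $n=\Omega(d^2\log p)$, where $d$ is the degree. Their incoherence conditions are more demanding than that of \cite{RWRY}. They suggest that some additional restriction is unavoidable \cite[Section 5.1]{JA}, but give no lower bound.

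Experience with the two special cases points the other way: one might expect a better estimator to dispense with incoherence altogether. We show that no such estimator exists. The decomposition can need almost $p$ samples even when $\Sigma$, $\Sigma^{-1}$, $J$, $J^{-1}$ and $R$ all have boundedly many nonzero entries per row.

\subsection*{Summary of Contributions}

First, we quantify the stability of the decomposition under exact statistics. An entrywise perturbation of $\Sigma$ is magnified by at most $O(\sqrt p)$, and we construct models where it is magnified by $p^{1/2-\eps}$.

Second, we turn this construction into two lower bounds that apply to all estimators. Instability alone does not give such bounds, since many small perturbations can be detected jointly. We hide them in two different ways, one using the kink of the clipping function and the other using weak Markov edges at unknown locations.

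Third, we prove upper bounds with matching exponents. The table gives the number of samples for constant entrywise accuracy. The degree is constant throughout, and in the lower bounds it depends on $\eps$.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Model class & Necessary & Sufficient\\\hline\hline
Markov only, or independence only (known) & $\log p$ & $\log p$\\\hline
Decomposition & $p^{1-\eps}$ & $p\log p$\\\hline
Decomposition, residual entries of constant size & $p^{1/2-\eps}$ & $\sqrt p\,\log^2p$\\\hline
\end{tabular}
\end{center}

\subsection{Related Works}

\paragraph{Sparse Graphical Models:} We know of no earlier lower bound for the model of \cite{JA} beyond those inherited from its special cases. Wang, Wainwright and Ramchandran \cite{WWR} give lower bounds for Markov graph selection. Ren, Sun, Zhang and Zhou \cite{RSZZ} show that the minimax error for one precision entry has order $\max\{d\log p/n,\,n^{-1/2}\}$. At bounded degree and constant signal, these bounds are logarithmic in $p$, and logarithmically many samples suffice for graph selection even without a bound on the condition number \cite{MVL}. Eldan \cite{Eldan} shows that one precision entry can need $\Omega(p)$ samples when no sparsity is assumed.

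\paragraph{Decompositions and Mixed Constraints:} Known obstructions for sparse plus low-rank models \cite{ANW} and for tree models with diagonal noise \cite{KHC} include non-identifiability. Our models are all identifiable. Fixing some covariance entries together with the complementary precision entries is an instance of the mixed parametrization of an exponential family. Lauritzen and Zwiernik \cite{LZ} study estimation under such constraints, with asymptotics in fixed dimension.

\paragraph{Proof Techniques:} Moment matching for nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny \cite{LNS} and was developed by Cai and Low \cite{CL}. Undetectable weak edges are used to bias a precision entry in \cite{RSZZ}. Our Lemma~\ref{lem:shuffle} is a quantitative form of a result of Elimelech and Huleihel \cite{EH}, based on the cycle formula of \cite{KN}. Our blocks are the standard Cayley graphs of a bent function \cite{Rothaus,BC}. The upper bounds borrow the Frobenius norm analysis of \cite{RBLZ}, polynomial approximation of inverses \cite{DMS}, and the idea of building an estimator from finitely many tests \cite{Yatracos}. The main new ingredient is an exactly sparse model that adds up many undetectable biases at a single entry.

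\section{Preliminaries and Problem Statement}

\paragraph{Notation:} We write $\|U\|_\infty$ for the largest absolute entry of a matrix, $\|U\|_F$ for its Frobenius norm, $\op U$ for its spectral norm, and $\op U_\infty$ for its largest absolute row sum. The trace inner product is $\langle U,V\rangle$ and the entrywise product is $U\circ V$.

\subsection{The Model Class}

Fix $d$, $\kappa\ge1$ and $\lambda>0$, and let $p\ge3$. The class $\M=\M(p,d,\kappa,\lambda)$ consists of the pairs $(J,R)$ of symmetric $p\times p$ matrices such that each row of $J$ has at most $d$ nonzero entries and the following hold.
\begin{itemize}
\item[(A.0)] The eigenvalues of $J$ and of $\Sigma:=J^{-1}-R$ lie in $[1/\kappa,\kappa]$.
\item[(A.1)] $|J_{ij}|\le\lambda$ for $i\ne j$.
\item[(A.2)] $R_{ii}=0$, and for $i\ne j$ we have $R_{ij}\ne0$ if and only if $|J_{ij}|=\lambda$.
\item[(A.3)] $R_{ij}J_{ij}\ge0$ for all $i,j$.
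\end{itemize}
These are the identifiability conditions of \cite{JA}, with (A.0) made quantitative. Let $\M_\beta\subset\M$ be the subclass in which every nonzero entry of $R$ has magnitude at least $\beta$.

We identify a model with the matrix $\theta:=J+R$. Clipping the off-diagonal entries of $\theta$ to $[-\lambda,\lambda]$ returns $J$. Both $J_{ij}$ and $R_{ij}$ are nondecreasing functions of $\theta_{ij}$, so
\[|\theta_{ij}-\theta'_{ij}|=|J_{ij}-J'_{ij}|+|R_{ij}-R'_{ij}|.\]

Let $\Sigma_M:=J^{-1}$ and $\Gamma:=\Sigma_M\otimes\Sigma_M$. Let $S_M$ and $S_R$ be the supports of $J$ and $R$, and put $S:=S_M\setminus S_R$. The additional conditions (A.4)--(A.5) of \cite{JA} bound the $\op\cdot_\infty$ norms of
\begin{equation}\label{eq:four}
\Gamma_{S_M^cS}\Gamma_{SS}^{-1}\Gamma_{SS_R}-\Gamma_{S_M^cS_R},\qquad
\Gamma_{S_M^cS}\Gamma_{SS}^{-1},\qquad \Gamma_{SS}^{-1}\Gamma_{SS_R},\qquad\Gamma_{SS}^{-1}.
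\end{equation}
We do not assume them. Our lower bounds use models with the following properties instead.

\begin{definition}[Regular Models]
A model in $\M(p,d,2,\lambda)$ is $\eps$-regular if:
\begin{itemize}
\item[(B.1)] $\op{J-I}$, $\op{\Sigma-I}$ and $\op R$ are at most $\eps$;
\item[(B.2)] the graph of $J$ is chordal, and $\Sigma_M$, $\Sigma$ and $\Sigma^{-1}$ vanish outside $S_M$;
\item[(B.3)] $\op{\Gamma_{S_M^cS_M}\Gamma_{S_MS_M}^{-1}}_\infty\le\eps$, \ $\op{\Gamma_{S_MS_M}^{-1}}_\infty\le4d$, \ and \ $\op{\Sigma_M}_\infty\le2\sqrt d$.
\end{itemize}
\end{definition}

Condition (B.3) says that $J$ satisfies the incoherence condition of \cite{RWRY} with $\alpha=1-\eps$, and that the other two constants in that analysis are bounded.

\subsection{Problem Statement}

We observe $n$ independent samples from $\mathcal N(0,\Sigma)$, with sample covariance $\hS$. The parameters of the class, including $\lambda$, are known. The goal is to estimate $\theta$ entrywise or to recover $S_R$. Our lower bounds concern an easier task.

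\textbf{Testing Problem:} Call two finite families $\F_0,\F_1\subset\M$ \emph{$\beta$-separated} if
\[(J_{12},R_{12})=(\lambda-\beta,\,0)\ \text{ on }\F_0,\qquad (J_{12},R_{12})=(\lambda,\,\beta)\ \text{ on }\F_1.\]
Define
\[\Risk_n:=\inf_{\varphi}\Big[\max_{\theta\in\F_0}\mathbb P_\theta(\varphi=1)+\max_{\theta\in\F_1}\mathbb P_\theta(\varphi=0)\Big],\]
where $\varphi$ ranges over all tests. If $\Risk_n\ge1-o(1)$, then every estimator of $J_{12}$, and every estimator of $R_{12}$, errs by at least $\beta/2$ with probability at least $1/2-o(1)$ on some model. Every estimator of $S_R$ likewise fails with that probability. We use the standard fact that $1-\Risk_n$ is at most the total variation distance between any mixture of the sample laws over $\F_0$ and any mixture over $\F_1$.

\section{Analysis under Exact Statistics}

By \cite[Theorem 1]{JA}, $\Sigma$ determines $\theta$. We first describe how stably it does so.

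\begin{theorem}[Stability of Decomposition]\label{thm:exact}\leavevmode
\begin{itemize}
\item[a)] There are $C,c>0$, depending only on $d$ and $\kappa$, such that all $\theta,\theta'\in\M$ satisfy
\[\|\theta-\theta'\|_F\le C\sqrt p\,\|\Sigma-\Sigma'\|_\infty,\qquad
\|\theta-\theta'\|_\infty\le Cp^{(1-c)/2}\|\Sigma-\Sigma'\|_\infty.\]
\item[b)] For every $\eps\in(0,1/2)$ there are $d,\lambda,\beta_0>0$ such that, for all large $p$, some two $\eps$-regular models satisfy
\[|J_{12}-J'_{12}|=|R_{12}-R'_{12}|=\beta_0,\qquad\op{\Sigma-\Sigma'}_\infty\le p^{-1/2+\eps}.\]
\end{itemize}
\end{theorem}
\begin{proof}Part a) is proved in Appendix~\ref{app:stab} and part b) in Appendix~\ref{app:kink}.\end{proof}

\section{Sample Analysis}

\subsection{Lower Bounds}

The following is our main result.

\begin{theorem}[Nearly Linear Lower Bound]\label{thm:linear}
For every $\eps\in(0,1/2)$ there are $d,\lambda,\beta_0,p_0>0$ such that, for all $p\ge p_0$ and $0<\beta\le\beta_0$, there exist $\beta$-separated families of $\eps$-regular models with the following properties.
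\begin{itemize}
\item[a)] All the models have the same Markov graph, and every nonzero entry of $J$ has magnitude at least $\beta_0$.
\item[b)] If $n\le p^{1-\eps}/\beta^2$, then $\Risk_n\ge1-1/p$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices~\ref{app:tree} and \ref{app:kink}.\end{proof}

Some residual entries in these models are very small, whereas \cite[Theorem 2]{JA} assumes a lower bound on them. That assumption does not remove the polynomial dependence on $p$.

\begin{theorem}[Lower Bound for Strong Residuals]\label{thm:sqrt}
For every $\eps\in(0,1/2)$ there are $d,\lambda,\beta_0,p_0>0$ such that, for all $p\ge p_0$ and $0<\beta\le\beta_0$, there exist $\beta$-separated families of $\eps$-regular models with the following properties.
\begin{itemize}
\item[a)] For all $i\ne j$, either $|R_{ij}|\ge\beta$ or $|J_{ij}|\le\lambda-\beta$. In particular, the models lie in $\M_\beta$. The matrix $R$ is constant on each family.
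\item[b)] If $n\le p^{1/2-\eps}/\beta$, then $\Risk_n\ge1-p^{-\eps/4}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices~\ref{app:tree} and \ref{app:hidden}.\end{proof}

\subsection{Matching Guarantees}

The convex program of \cite{JA} is
\begin{equation}\label{eq:program}
\widehat J:=\arg\min\Big\{\langle\hS,J\rangle-\log\det J+\gamma\sum_{i\ne j}|J_{ij}|\ :\ J\succ0,\ \max_{i\ne j}|J_{ij}|\le\lambda\Big\},
\end{equation}
with $\widehat R$ given by the multipliers of the box constraints.

\begin{theorem}[Upper Bounds]\label{thm:upper}
There are $C_0,C,c>0$, depending only on $d$ and $\kappa$, such that each of the following holds with probability at least $1-1/p$.
\begin{itemize}
\item[a)] If $\theta\in\M$, $n\ge Cp\log p$ and $\gamma=C_0\sqrt{\log p/n}$, then program \eqref{eq:program} gives
\[\|\widehat J-J\|_\infty+\|\widehat R-R\|_\infty\le C\sqrt{p\log p/n}.\]
\item[b)] If $\theta\in\M$, a minimum-distance estimator satisfies $\|\widehat\theta-\theta\|_\infty\le C\sqrt{p^{1-c}\log p/n}$.
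\item[c)] Let $\ell:=\log(np)$ and $\beta\ge C\ell/\sqrt n$. There is an estimator $\widehat\theta\in\M_\beta$ such that, if $\theta\in\M_\beta$,
\[\|\widehat\theta-\theta\|_\infty\le C\Big(\frac{\ell}{\sqrt n}+\frac{\sqrt p\,\ell^2}{n}\Big).\]
When the right side is less than $\beta$, $\widehat R$ has the same support and signs as $R$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\textbf{Remarks:}
\begin{enumerate}
\item \textbf{The exponent for the full class.} By Theorem~\ref{thm:linear}, the minimax entrywise error is at least of order $\min\{1,\sqrt{p^{1-\eps}/n}\}$ for every $n$. Hence program \eqref{eq:program} already attains the best exponent of $p$ that is valid for all bounded degrees. Part b) shows that the loss of $\eps$ is real: at any fixed $d$ and $\kappa$ the exponent is strictly below one.
\item \textbf{The exponent for strong residuals.} Up to logarithmic factors, $\beta^{-2}+\sqrt p/\beta$ samples recover the residual graph on $\M_\beta$. The first term is the usual parametric cost. Theorem~\ref{thm:sqrt} shows that the second is necessary up to $p^{\eps}$, including its dependence on $\beta$.
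\end{enumerate}

\section{Discussions}

\subsection{The Role of Incoherence}

Take $\beta=\beta_0$ in Theorem~\ref{thm:sqrt} and $\log p\ll n\le p^{1/2-\eps}$. The models then meet every hypothesis of \cite[Theorem 2(a),(b)]{JA} except (A.4)--(A.5); the eigenvalue condition (A.6) of that paper follows from (B.1). Yet both conclusions fail for every estimator. Thus (A.4)--(A.5) can neither be dropped nor be replaced by the condition of \cite{RWRY}, however close $\alpha$ is to one.

On $\M$, each matrix in \eqref{eq:four} has bounded spectral norm and at most $pd$ columns. The largest of their $\op\cdot_\infty$ norms, call it $K$, is therefore $O(\sqrt p)$. By Theorem~\ref{thm:linear}, an error bound of order $K^a\sqrt{\log p/n}$ with a fixed $a\in[0,1)$ cannot hold on all classes $\M$.

\subsection{Comparison with the Two Special Cases}

The difficulty lies entirely in separating the components. By (B.1) and (B.2), thresholding \cite{BL} estimates $\Sigma$ in our models at rate $\sqrt{\log p/n}$ in spectral norm, and inversion does the same for $\Sigma^{-1}$. By (B.3), the graphical lasso would estimate $J$ at this rate if samples from $\mathcal N(0,J^{-1})$ were available.

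\section{Proof Outline}

The variables are grouped into blocks of constant size, placed at the vertices of a $k$-ary tree. Inside each non-leaf block the residual is a multiple of a fixed adjacency matrix $A$. This matrix has top eigenvalue $k$, and $k$ further eigenvectors with eigenvalue of order $\sqrt k$. Each of these $k$ directions is correlated with the top direction of one child. In the eigenbasis of the blocks, the model splits into independent pieces of bounded size. This keeps all the matrices and their inverses exactly sparse.

Adding $\delta_jA$ to both $\Sigma_M$ and $R$ on every block at depth $j$ leaves $\Sigma$ unchanged. The clipping constraint at depth $j$ becomes one scalar equation in $(\delta_{j-1},\delta_j,\delta_{j+1})$. Its solutions shrink by a factor $O(k^{-1/2})$ per level. So a change of size $\beta$ at the root is invisible, apart from a defect of size about $\beta p^{-1/2}$ at each leaf.

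It remains to repair the defects without revealing them. For Theorem~\ref{thm:linear}, each leaf contains pairs of variables whose covariances lie on both sides of the clipping threshold. The repair depends on the sum of their excesses over the threshold, which can be changed while many power sums stay fixed. This hides defects of size almost $n^{-1/2}$. For Theorem~\ref{thm:sqrt}, the leaves are attached by a random matching with correlations $\rho\ll n^{-1/2}$. The repair has order $\rho^2$, which hides defects of size almost $n^{-1}$. The two scales give the exponents $1$ and $1/2$.

For Theorem~\ref{thm:upper}c), we write $\Sigma-\Sigma'=H(\theta'-\theta)$ with a well-conditioned operator $H$ that depends on both models. If a pilot estimate is accurate outside $s$ entries, then $H$ is close to one of $e^{O(s\ell)}$ known operators. Testing against all of them on fresh samples halves $s$.

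\section{Conclusion}

Combining sparse Markov and independence models changes the worst-case sample complexity from logarithmic to polynomial in the dimension. The exponent is $1$ in general and $1/2$ for strong residuals.

Our results have the following limits. The degree in the constructions is a very large constant. We do not claim that the numerical thresholds in (A.4)--(A.5) are sharp. Theorem~\ref{thm:linear} uses small residual entries and Theorem~\ref{thm:sqrt} uses small Markov entries, so neither covers models in which all nonzero entries of both components are bounded below. Finally, the estimator in Theorem~\ref{thm:upper}c) uses exhaustive search, and we do not know whether its rate is attainable in polynomial time.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:exact}a)}\label{app:stab}

Let $\theta,\theta'\in\M$. Clipping is nondecreasing and $1$-Lipschitz, so $J'-J=D\circ(\theta'-\theta)$ for a matrix $D$ with entries in $[0,1]$. We take $D_{ij}=1$ when $R_{ij}=R'_{ij}=0$ and $D_{ij}=0$ when $R_{ij}R'_{ij}>0$. In the other cases $\theta_{ij}\ne\theta'_{ij}$, and $D_{ij}$ is determined. Define a linear operator on $\mathbb R^{p\times p}$ by
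\begin{equation}\label{eq:H}
H(X):=J^{-1}(D\circ X)J'^{-1}+X-D\circ X.
\end{equation}

\begin{lemma}\label{lem:H}
We have $\Sigma-\Sigma'=H(\theta'-\theta)$. Every $X$ supported on a set $T$ of entries satisfies $\|X\|_F\le3\kappa^4\|H(X)_T\|_F$.
\end{lemma}
\begin{proof}
The identity follows from $J^{-1}-J'^{-1}=J^{-1}(J'-J)J'^{-1}$. Put $U=D\circ X$ and $V=X-U$. Both are supported on $T$, and $\langle U,V\rangle\ge0$. Hence
\[\langle U,H(X)_T\rangle\ge\|J^{-1/2}UJ'^{-1/2}\|_F^2\ge\kappa^{-2}\|U\|_F^2.\]
So $\|U\|_F\le\kappa^2\|H(X)_T\|_F$. Also $\|V\|_F\le\|H(X)_T\|_F+\kappa^2\|U\|_F$ by \eqref{eq:H}. Add the two bounds.
\end{proof}

The matrix $\Delta=\theta'-\theta$ has at most $2pd$ nonzero entries, so the lemma gives the first inequality of the theorem.

For the second, let $\widetilde H(X):=JH(X)J'=D\circ X+J(X-D\circ X)J'$. By the lemma, its singular values lie between two positive constants. Since $\op J_\infty,\op{J'}_\infty\le\kappa\sqrt d$, both $\widetilde H$ and its adjoint are also bounded for the norm $\|\cdot\|_\infty$. For a small constant $a>0$, the operator $\mathcal T=\mathrm{Id}-a\widetilde H^*\widetilde H$ thus has norm at most $\rho$ for $\|\cdot\|_F$ and at most $B$ for $\|\cdot\|_\infty$, with constants $\rho\in(0,1)$ and $B\ge2$. For every $j\ge0$,
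\[\Delta=\mathcal T^j\Delta+a\sum_{i<j}\mathcal T^i\widetilde H^*\big(J(\Sigma-\Sigma')J'\big).\]
Therefore $\|\Delta\|_\infty\le C(\rho^j\sqrt p+B^j)\|\Sigma-\Sigma'\|_\infty$. Take $j=\lfloor\log p/(4\log B)\rfloor$. \qed

\section{The Tree Construction}\label{app:tree}

Fix $\eps\in(0,1/2)$ and put $t=\eps/10$. For $q=2^h$, set
\[m=q^2,\qquad k=\frac{q(q-1)}2,\qquad\zeta=\frac{16}{t^2q}.\]
Fix $h$ so large that $\zeta\le k^{-1/2+\eps/4}$. Then $\zeta<1$, so $q>16/t^2$. Set
\[y_*=\frac1{1-t^2},\qquad\lambda=t^2y_*\Big(\frac1m+\frac1{2q}\Big),\qquad r=\frac tk,\qquad d=(k+2)m.\]
Note that $2t/m<\lambda<t^2$. Let $L$ be the largest integer with $2mk^{L+1}\le p$, and assume $p$ is large enough that $L\ge1$. Since $k^L>p/(2mk^2)$,
\begin{equation}\label{eq:mu}
\mu:=\beta\zeta^L=O\big(\beta p^{-1/2+\eps/4}\big).
\end{equation}
In Appendices~\ref{app:tree}--\ref{app:hidden}, implied constants depend only on $\eps$, and never on $p$, $L$ or $\beta$. We decrease $\beta_0=\beta_0(\eps)$ finitely many times. The index $i\in\{0,1\}$ denotes the hypothesis.

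\subsection{Blocks}

Index $m$ variables by $\mathbb F_2^{2h}$. Let $f(x)=x_1x_2+\dots+x_{2h-1}x_{2h}$ and $Q=\{x:f(x)=1\}$. Summing over one pair of coordinates at a time gives $\sum_x(-1)^{f(x)+a\cdot x}=q(-1)^{f(a)}$. Consequently
\begin{equation}\label{eq:bent}
\sum_{x\in Q}(-1)^{a\cdot x}=\begin{cases}k,&a=0,\\ q/2,&a\in Q,\\-q/2,&\text{otherwise.}\end{cases}
\end{equation}
In particular, $|Q|=k$. Let $A_{xx'}=\mathbf 1\{x+x'\in Q\}$. This is an adjacency matrix, because $0\notin Q$. The vectors $\chi_a(x)=(-1)^{a\cdot x}/q$ form an orthonormal eigenbasis of $A$, with eigenvalues \eqref{eq:bent}.

Let $P_0,P_+,P_-$ be the three spectral projections, in the order of \eqref{eq:bent}. All entries of $P_0$ equal $1/m$. By \eqref{eq:bent} again, the off-diagonal entries of $P_+$ are $1/(2q)$ on edges of $A$ and $-1/(2q)$ on non-edges. So the off-diagonal entries of $y_0P_0+y_+P_++y_-P_-$ are
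\begin{equation}\label{eq:entries}
\frac{y_0-y_-}m\pm\frac{y_+-y_-}{2q},
\end{equation}
with the plus sign on edges of $A$.

\subsection{A Contracting Recursion}

For $(\delta_-,\delta,\delta_+)$ near zero, define
\begin{equation}\label{eq:y}
y_0=\Big(1+k\delta-\frac{t^2}{1+q\delta_-/2}\Big)^{-1},\quad
y_+=\Big(1+\frac{q\delta}2-\frac{t^2}{1+k\delta_+}\Big)^{-1},\quad
y_-=\Big(1-\frac{q\delta}2\Big)^{-1}.
\end{equation}
Let $F(\delta_-,\delta,\delta_+)$ be the value of \eqref{eq:entries} with the plus sign. Then $F(0,0,0)=\lambda$.

\begin{lemma}\label{lem:rec}
For $0<\beta\le\beta_0$ and $i\in\{0,1\}$, there are numbers $\delta_j=\delta_j^{(i)}$ with $\delta_{-1}=0$, $\delta_0=i\beta$ and $|\delta_j|\le\beta\zeta^j$ for $j\ge0$, such that
\[F(\delta_{-1},\delta_0,\delta_1)=\lambda-(1-i)\beta,\qquad F(\delta_{j-1},\delta_j,\delta_{j+1})=\lambda\quad(j\ge1).\]
\end{lemma}
\begin{proof}
The partial derivatives of $F$ at the origin are
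\[F_1=-\frac{y_*^2t^2}{2q},\qquad F_2=-y_*^2\Big(\frac km+\frac14\Big)-\frac1{2q}-\frac14,\qquad F_3=kF_1.\]
Since $k/m+1/(2q)=1/2$, we have $|F_2|\le y_*^2$. Thus
\[\Big|\frac{F_1}{F_3}\Big|=\frac1k<\frac{\zeta^2}2,\qquad\frac{\max\{|F_2|,1\}}{|F_3|}\le\frac{4}{t^2(q-1)}<\frac\zeta2.\]
By the implicit function theorem, on a small cube $[-\beta_0,\beta_0]^3$ there is a function $\Phi$ with
\[F\big(\delta_-,\delta,\Phi(\delta_-,\delta,z)\big)=\lambda-z,\qquad
|\Phi(\delta_-,\delta,z)|\le\frac{\zeta^2}2|\delta_-|+\frac\zeta2\big(|\delta|+|z|\big).\]
Put $\delta_1=\Phi(0,i\beta,(1-i)\beta)$, and $\delta_{j+1}=\Phi(\delta_{j-1},\delta_j,0)$ for $j\ge1$. Induction gives $|\delta_j|\le\beta\zeta^j$, which also keeps the arguments in the cube.
\end{proof}

\subsection{Assembling the Model}

Take the complete $k$-ary tree with depths $0,\dots,L+1$, and label the children of each vertex by the elements of $Q$. Vertices of depth at most $L$ are \emph{inner}. There are $N=k^{L+1}$ leaves. Give each vertex $v$ a block $X_v$ of $m$ variables. This uses at most $2mN\le p$ variables, and the others are independent standard normals with zero residual. Number the variables so that $\{1,2\}$ is an edge of $A$ in the root block.

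For inner $v$, use the orthonormal coordinates $\xi_{v,a}=\chi_a^TX_v$. If $v$ is the child of $u$ with label $a$, call $\xi_{u,a}$ the \emph{port} of $v$. The following groups partition the coordinates of the tree. We define $\Sigma_M$ to be block diagonal over these groups, using the numbers $\delta_j^{(i)}$ of Lemma~\ref{lem:rec}.
\begin{itemize}
\item[(G.1)] For the root $v$, the coordinate $\xi_{v,0}$ has variance $1-t^2+k\delta_0$.
\item[(G.2)] For $v$ at depth $1\le j\le L$, the port of $v$ and $\xi_{v,0}$ have covariance
\[\begin{pmatrix}1+q\delta_{j-1}/2&t\\t&1+k\delta_j\end{pmatrix}.\]
\item[(G.3)] For $v$ at depth $j\le L$ and $a\notin Q\cup\{0\}$, the coordinate $\xi_{v,a}$ has variance $1-q\delta_j/2$.
\item[(G.4)] For a leaf $w$, the port of $w$ and the vector $X_w$ have covariance
\[\begin{pmatrix}\sigma+q\delta_L/2&b\chi_0^T\\b\chi_0&G\end{pmatrix}.\]
\end{itemize}
The residual is block diagonal over the vertices. It equals $\delta_0A$ at the root and $(r+\delta_j)A$ at depth $1\le j\le L$.

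The leaf data $b$, $G$ and $R_{ww}$ are chosen later, and may depend on $i$ and $w$. The number $\sigma$ will depend on neither. We require the \emph{balance equation}
\begin{equation}\label{eq:balance}
\sigma=\nu_i+b^2\chi_0^TG^{-1}\chi_0,\qquad\nu_i:=1-\frac{t^2}{1+k\delta^{(i)}_{L+1}}=1-t^2+O(\mu).
\end{equation}
Put $y^{(i)}:=(\nu_i+q\delta_L^{(i)}/2)^{-1}=y_*+O(\mu)$.

\begin{lemma}\label{lem:tree}
Assume that $G\succ0$ and \eqref{eq:balance} holds at every leaf.
\begin{itemize}
\item[a)] $\Sigma=\Sigma_M-R$ is block diagonal over the groups. On groups (G.1)--(G.3) it does not depend on $i$. The port of every leaf has variance $\sigma-qr/2$ under $\Sigma$.
\item[b)] On edges of $A$, the entries of $(J,R)$ are $(\lambda-(1-i)\beta,\,i\beta)$ in the root block and $(\lambda,\,r+O(\beta))$ in the other inner blocks. Every other off-diagonal entry of $J$ within an inner block, or between adjacent inner blocks, has magnitude within $O(\beta)$ of one of two constants in $(0,\lambda)$.
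\item[c)] If the leaf $w$ has parent $u$ and label $a$, then
\begin{equation}\label{eq:leaf}
J_{ww}=G^{-1}+y^{(i)}b^2G^{-1}\chi_0\chi_0^TG^{-1},\qquad J_{wu}=-y^{(i)}b\,G^{-1}\chi_0\chi_a^T.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
On an inner block, $A$ is diagonal in the coordinates $\xi_{v,a}$, with entries \eqref{eq:bent}. The terms containing $\delta_j$ therefore cancel in $\Sigma_M-R$. This proves a).

Invert $\Sigma_M$ group by group. By \eqref{eq:balance}, the diagonal entry of $J$ at the port of a leaf is $y^{(i)}$, and block inversion gives c). The number $y^{(i)}$ equals $y_+$ in \eqref{eq:y} at $(\delta,\delta_+)=(\delta_L,\delta_{L+1})$. Hence, at every depth $0\le j\le L$,
\[J_{vv}=y_0P_0+y_+P_++y_-P_-,\]
with \eqref{eq:y} evaluated at $(\delta_{j-1},\delta_j,\delta_{j+1})$. Lemma~\ref{lem:rec} gives the values on edges of $A$. On non-edges, \eqref{eq:entries} has magnitude $t^2y_*(1/(2q)-1/m)+O(\beta)$. Between an inner vertex and its parent, $J$ equals $-(ty_*+O(\beta))\chi_0\chi_a^T$, whose entries have magnitude $ty_*/m+O(\beta)$. This proves b).
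\end{proof}

For small $\beta_0$, conditions (A.1)--(A.3) thus hold at all entries not involving a leaf. Models with $i=0$ and $i=1$ are $\beta$-separated.

\subsection{Regularity}

\begin{lemma}\label{lem:reg}
Suppose that at every leaf \eqref{eq:balance} and (A.1)--(A.3) hold, all entries in \eqref{eq:leaf} are nonzero, $|b|\le t$, and $|\sigma-1|,\op{G-I},\op{R_{ww}}\le2t^2$. Then the model is $\eps$-regular. Its Markov graph joins two variables exactly when they lie in equal or adjacent blocks.
\end{lemma}
\begin{proof}
The groups give $\op{\Sigma_M-I}\le t+2t^2+O(\beta)\le2t$, and $\op R\le rk+O(\beta)\le2t$. So $\op{J-I}$ and $\op{\Sigma-I}$ are at most $4t$. This proves (B.1), and (A.0) with $\kappa=2$.

The matrices $\Sigma_M,J,\Sigma,\Sigma^{-1}$ are all block diagonal over the groups, and each group lies within one block or two adjacent blocks. Together with Lemma~\ref{lem:tree} and the hypothesis, this identifies the Markov graph. It is obtained from a tree by replacing vertices with cliques, so it is chordal. Each row of $J$ has at most $(k+2)m=d$ nonzero entries. This proves (B.2), and gives $\op{\Sigma_M}_\infty,\op J_\infty\le2\sqrt d$.

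For (B.3), let $\Delta$ be any matrix supported on $S_M$, not necessarily symmetric. Let $Z=\Sigma_M\Delta\Sigma_M$ be its image under $\Gamma$. Off-diagonal entries of $Z$ involving a variable outside the tree vanish.

Let $u,w$ be distinct non-adjacent vertices, and let $v$ lie strictly between them. Then $v$ is inner. For small $z$, put $M=(J-z\Delta)^{-1}$. The Schur complement of $M_{vv}$ in $M$ is the inverse of $J-z\Delta$ with block $v$ deleted. Deleting $v$ disconnects $u$ from $w$, so $M_{uw}=M_{uv}M_{vv}^{-1}M_{vw}$. Differentiating at $z=0$ gives
\[Z_{uw}=Z_{uv}B_w^T+B_uZ_{vw}-B_uZ_{vv}B_w^T,\qquad B_u:=(\Sigma_M)_{uv}\big((\Sigma_M)_{vv}\big)^{-1}.\]
Each $(\Sigma_M)_{uv}$ has the form $c\chi_a\chi_{a'}^T$ with $|c|\le t$. The vector $\chi_{a'}$ is an eigenvector of $(\Sigma_M)_{vv}$ with eigenvalue at least $1/2$, and $\op{\chi_a\chi_{a'}^T}_\infty=1$. So $\op{B_u}_\infty,\op{B_w}_\infty\le2t$, and
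\[\|Z_{S_M^c}\|_\infty\le(4t+4t^2)\|Z\|_\infty\le\eps\|Z\|_\infty.\]
As $\eps<1$, it follows that $\|Z\|_\infty=\|Z_{S_M}\|_\infty$. The map $\Delta\mapsto Z_{S_M}$ is the invertible matrix $\Gamma_{S_MS_M}$, so this proves the first bound in (B.3). Finally, $\Delta=JZJ$ gives $\|\Delta\|_\infty\le4d\|Z_{S_M}\|_\infty$, which is the second.
\end{proof}

\section{Proofs of Theorem \ref{thm:linear} and Theorem \ref{thm:exact}b)}\label{app:kink}

\paragraph{Leaves:} Divide each leaf block into $m'=m/2$ fixed pairs. Take $b=t$, and let $G$ be block diagonal over the pairs, with blocks $\left(\begin{smallmatrix}1&g_j\\g_j&1\end{smallmatrix}\right)$. If \eqref{eq:balance} holds, then by \eqref{eq:leaf} the entry of $J$ on pair $j$ is $\psi(g_j,y^{(i)})$, where
\[\psi(g,y):=-\frac g{1-g^2}+\frac{yt^2}{m(1+g)^2}.\]
We have $\partial_g\psi\le-1$ for $|g|<1$ and $y>0$, and $\psi(0,y_*)<\lambda<\psi(-\lambda,y_*)$. So there is $g_*\in(-\lambda,0)$ with $\psi(g_*,y_*)=\lambda$, and there are $g^{(i)}=g_*+O(\mu)$ with $\psi(g^{(i)},y^{(i)})=\lambda$.

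Let $\omega=K\mu$, where $K$ is a large constant. For $\phi$ in the interval $\mathcal I=[\pi/(2m'),\pi/m']$, put
\[s_j(\phi):=g_*+\omega\cos(\phi+2\pi j/m'),\qquad j=1,\dots,m'.\]
Under hypothesis $i$, set $g_j=\max\{s_j(\phi),g^{(i)}\}$ and give pair $j$ the residual $g_j-s_j(\phi)$. The other entries of $R_{ww}$ are zero. The entry of $\Sigma$ on pair $j$ is then $s_j(\phi)$.

Since $4$ divides $m'$, all the cosines have magnitude at least $\sin(\pi/(2m'))$ on $\mathcal I$. For large $K$, we therefore have $s_j(\phi)\ne g^{(i)}$. If $s_j(\phi)<g^{(i)}$, the pair has Markov entry $\lambda$ and a positive residual. If $s_j(\phi)>g^{(i)}$, it has a Markov entry slightly below $\lambda$ and no residual. So (A.1)--(A.3) hold on the pairs once \eqref{eq:balance} is satisfied.

\paragraph{Solving the balance equation:} The right side of \eqref{eq:balance} is the continuous function
\[e_i(\phi)=\nu_i+\frac{2t^2}m\sum_{j}\frac1{1+\max\{s_j(\phi),g^{(i)}\}}
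=e_*-\frac{2t^2\omega}{m(1+g_*)^2}\Lambda(\phi)+O(\mu+\omega^2).\]
Here $e_*=1-t^2+t^2/(1+g_*)$, the implied constant does not depend on $K$ as long as $\omega\le1/4$, and
\[\Lambda(\phi):=\sum_j\max\{\cos(\phi+2\pi j/m'),0\}=\frac{\cos(\phi-\pi/m')}{\sin(\pi/m')}.\]
The last equality follows by summing the positive terms, which are those with $-m'/4\le j<m'/4$ modulo $m'$.

The function $\Lambda$ is strictly increasing on $\mathcal I$. The error term divided by $\omega$ is $O(1/K+K\beta_0)$. Choose $K$ large and then $\beta_0$ small. The two functions $(e_i-e_*)/\omega$ are then uniformly as close as we wish to one fixed nonconstant function. By the intermediate value theorem, both attain the midpoint of its range. So there are $\phi_0,\phi_1\in\mathcal I$ with $e_0(\phi_0)=e_1(\phi_1)$. Let $\sigma$ be this common value.

\paragraph{The families:} Let $\F_i$ consist of the models obtained with $\phi=\phi_i$ by assigning the $m'$ values $s_j(\phi_i)$ to the pairs in any order, separately at each leaf. Reordering preserves \eqref{eq:balance}.

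By \eqref{eq:leaf}, the entries of $J$ between different pairs of a leaf, and between a leaf and its parent, have respective magnitudes
\[\frac{t^2y_*}{m(1+g_*)^2}+O(\beta),\qquad\frac{ty_*}{m(1+g_*)}+O(\beta).\]
Both constants lie in $(0,2t/m)\subset(0,\lambda)$. Moreover $|\sigma-1|\le t^2+O(\beta)$, $\op{G-I}\le\lambda+O(\beta)$ and $\op{R_{ww}}=O(\beta)$. Lemmas~\ref{lem:tree} and \ref{lem:reg} now show that the families are $\beta$-separated and $\eps$-regular, with a common Markov graph. Every nonzero entry of $J$ is bounded away from zero by a constant, so Theorem~\ref{thm:linear}a) holds for small $\beta_0$.

Any two of the covariance matrices $\Sigma$ differ only on the leaf pairs, and there by at most $2\omega$. Taking $\beta=\beta_0$ and using \eqref{eq:mu} proves Theorem~\ref{thm:exact}b).

\paragraph{Indistinguishability:} Choose the orderings independently and uniformly. For $l<m'$, the sum $\sum_j\cos^l(\phi+2\pi j/m')$ does not depend on $\phi$, because summing over $j$ removes every nonzero frequency of magnitude below $m'$. A joint moment of degree $l$ of a uniformly permuted vector is a symmetric polynomial of degree $l$ in its entries, hence a polynomial in its first $l$ power sums. So the permuted vectors $(s_j(\phi_0)-g_*)_j$ and $(s_j(\phi_1)-g_*)_j$ have the same joint moments of every degree below $m'$.

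On a group (G.4), $\Sigma$ thus has the form $\Sigma_0+E_i$. Here $\Sigma_0\succeq I/2$ does not depend on $i$, $\|E_i\|_F\le\sqrt m\,\omega$, and $E_0,E_1$ have equal moments of degree below $m'$. If $n\le p^{1-\eps}/\beta^2$, then $\sqrt{nm}\,\omega=O(p^{-\eps/4})$ by \eqref{eq:mu}.

Both mixtures are products over the groups, and they differ only on the $N\le p$ groups (G.4). By Lemma~\ref{lem:moment}, their total variation distance is $O(p^{1-m'\eps/4})$. Since $q>16/t^2$, we have $m'\eps/4\ge3$, so the distance is at most $1/p$ for large $p$. \qed

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:hidden}

Take $G=I$ and $R_{ww}=0$ at every leaf. Let $\sigma=1-t^2+K\mu$, with a constant $K$ so large that $\sigma>\max\{\nu_0,\nu_1\}$. Under hypothesis $i$, take $b=b_i:=\sqrt{\sigma-\nu_i}$. Then \eqref{eq:balance} holds and $0<b_i^2=O(\mu)$.

Let $\F_i$ consist of the $N!$ models obtained by permuting the leaf blocks, that is, by matching them to the $N$ ports at depth $L$ in all possible ways. This does not change $R$.

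The off-diagonal entries of $J$ in \eqref{eq:leaf} are nonzero and of size $O(\sqrt\beta)$. For small $\beta_0$, Lemma~\ref{lem:reg} therefore gives regularity, and Lemma~\ref{lem:tree}b) gives $\beta$-separation and part a).

Choose the matching uniformly. Under $\Sigma$, each port at depth $L$ has correlation
\[\rho_i=\frac{b_i}{\sqrt{\sigma-qr/2}}\]
with the coordinate $\chi_0^TX_w$ of its matched leaf. By Lemma~\ref{lem:tree}a), the variances of these $2N$ coordinates do not depend on $i$. The remaining coordinates are independent of them, and their law depends neither on $i$ nor on the matching.

If $n\le p^{1/2-\eps}/\beta$, then $n\rho_i^2=O(p^{-3\eps/4})$ by \eqref{eq:mu}. By Lemma~\ref{lem:shuffle}, each mixture is within $O(p^{-3\eps/8})$ in total variation of the same law, in which the $2N$ coordinates are independent. The triangle inequality proves part b). \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

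Here constants depend only on $d$ and $\kappa$. For $n\ge\log p$, inequality \eqref{eq:LM} below and a union bound show that, with probability at least $1-1/(2p)$,
\begin{equation}\label{eq:max}
\|\hS-\Sigma\|_\infty\le\gamma:=C_0\sqrt{\log p/n}.
\end{equation}

\subsection{Parts a) and b)}

By \cite[Lemma 2]{JA}, program \eqref{eq:program} has a unique solution, and $\hS-\widehat J^{-1}+\widehat R+\gamma\widehat Z=0$. Here $\widehat Z$ is a subgradient of $\sum_{i\ne j}|J_{ij}|$ at $\widehat J$. An entry of $\widehat R$ can be nonzero only where $\widehat J$ is clipped, and it then has the same sign. With $\Delta=\widehat J-J$, this equation reads
\begin{equation}\label{eq:kkt}
J^{-1}\Delta\widehat J^{-1}+\widehat R-R=-(\hS-\Sigma+\gamma\widehat Z).
\end{equation}
Take the inner product with $\Delta$. The sign conditions give $\langle\widehat R-R,\Delta\rangle\ge0$. Outside $S_M$ we have $\widehat Z_{ij}\Delta_{ij}=|\Delta_{ij}|$, so under \eqref{eq:max} those entries contribute a nonpositive amount on the right. Hence
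\[\frac{\|\Delta\|_F^2}{\kappa(\kappa+\|\Delta\|_F)}\le2\gamma\sqrt{pd}\,\|\Delta\|_F.\]
For $n\ge Cp\log p$ we have $8\kappa^3\gamma\sqrt{pd}\le1$, and so $\|\Delta\|_F\le4\kappa^2\gamma\sqrt{pd}\le1/(2\kappa)$. Then $\op{\widehat J^{-1}}\le2\kappa$, and \eqref{eq:kkt} gives $\|\widehat R-R\|_\infty\le2\gamma+2\kappa^2\|\Delta\|_F$. This proves a).

For b), output any $\theta'\in\M$ with $\|\Sigma'-\hS\|_\infty\le\gamma$, and apply Theorem~\ref{thm:exact}a). If $n<\log p$ the claim is trivial, since the entries of $\theta$ are bounded on $\M$.

\subsection{Part c)}

Put $\eta_0=\ell/\sqrt n$ and $\eta=K\eta_0$, where the large constant $K\ge1$ is fixed at the end. All other constants up to \eqref{eq:key} are independent of $K$. By hypothesis we may assume $\beta>\eta$. We may also assume $\eta\le1$, since otherwise the bound is trivial.

Let $T=\lceil2\log_2p\rceil$. Split the sample into $T+2$ batches of size $n_0=\lfloor n/(T+2)\rfloor$. Since $n\ge K^2\ell^2$, we have $n_0\ge\log p$ and $\sqrt{\ell/n_0}=O(\eta_0)$.

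Use the first batch to define
\[\mathcal C=\big\{\theta'\in\M_\beta:\|\Sigma'-\hS\|_\infty\le C_0\sqrt{\log p/n_0}\big\}.\]
It contains $\theta$ with probability at least $1-1/(2p)$, and we work on this event. By Theorem~\ref{thm:exact}a), $\mathcal C$ has Frobenius diameter $O(\sqrt p\,\eta_0)$.

The estimator runs rounds with $s=2^T,2^{T-1},\dots$, each on a fresh batch. It stops after the first round with $s\le\max\{1,p\eta^2\}$. Each round takes a pilot $\bar\theta\in\mathcal C$ and returns the next pilot. The first pilot is arbitrary and the last is the output. If a set to be chosen from is empty, we output a fixed model. All sets involved are semialgebraic, so the choices can be made measurably.

\paragraph{A finite family of operators:} Given the pilot and $s$, let
\[\mathcal C_s=\{\theta'\in\mathcal C:\ |\theta'_{ij}-\bar\theta_{ij}|>\eta\text{ for at most $s$ entries}\}.\]
For an ordered pair $\theta',\theta''\in\mathcal C_s$, let $D$ and $H$ be as in \eqref{eq:H}. Let $U$ be the set of at most $2s$ entries at which $\theta'$ or $\theta''$ differs from $\bar\theta$ by more than $\eta$.

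Outside $U$, the residuals $R'$, $R''$ and $\bar R$ have the same sign in $\{-1,0,1\}$, because all three models lie in $\M_\beta$ and $\beta>\eta$. Thus $D_{ij}=\mathbf 1\{\bar R_{ij}=0\}$ outside $U$.

Define the \emph{type} of the pair to be $U$ together with the integer parts of $J'_{ij}/\eta$, $J''_{ij}/\eta$ and $D_{ij}/\eta$ on $U$. Since $n^{-1/2}\le\eta\le1$, there are $e^{O(s\ell)}$ types.

For two pairs of the same type, the matrices $D$ differ entrywise by at most $\eta$. The corresponding Markov matrices differ entrywise by at most $2\eta$, hence by at most $4d\eta$ in spectral norm. Their inverses differ by at most $4d\kappa^2\eta$. So the two operators $H$ differ by $O(\eta)$ in the operator norm induced by $\|\cdot\|_F$. Choose one representative operator $\bar H$ for each type that occurs.

\paragraph{One round:} Form the matrices $W=(\bar H^*)^{-1}B$, where $\bar H$ is a representative and $B\in\{-1,0,1\}^{p\times p}$ has at most $s$ nonzero entries. There are $e^{O(s\ell)}$ of them, and $\|W\|_F\le3\kappa^4\|B\|_F$ by Lemma~\ref{lem:H}. They depend only on earlier batches.

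On the fresh batch, apply the test of Lemma~\ref{lem:test} to the symmetric part of each $W$, with $u$ a large constant multiple of $s\ell$. Return any $\theta'\in\mathcal C_s$ that passes all the tests. By a union bound, the true model passes all tests in all rounds with probability at least $1-1/(2p)$. We work on this event too.

Suppose $\theta\in\mathcal C_s$, and put $\Delta=\theta'-\theta$. Let $H$ be the operator of the pair $(\theta,\theta')$, and let $\bar H$ represent its type. For every $B$ as above, Lemma~\ref{lem:H} gives
\[\langle B,\Delta\rangle=\langle W,\bar H(\Delta)\rangle=\langle W,\Sigma-\Sigma'\rangle+\langle W,(\bar H-H)(\Delta)\rangle.\]
Bound the first term by Lemma~\ref{lem:test}, and the second using the diameter of $\mathcal C$. For a constant $C_1$ independent of $K$, we obtain
\begin{equation}\label{eq:key}
|\langle B,\Delta\rangle|\le C_1\|B\|_F\,\eta_0\big(\sqrt s+\sqrt p\,\eta\big).
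\end{equation}

\paragraph{Induction:} Fix $K\ge3C_1$. In the first round $s\ge p^2$, so $\theta\in\mathcal C_s$. Consider a round with $\theta\in\mathcal C_s$ and $s>\max\{1,p\eta^2\}$. If at least $s/2$ entries of $\Delta$ exceeded $\eta$ in magnitude, we could let $B$ record the signs of $s/2$ of them. Then \eqref{eq:key} would give $K\eta_0s/2<\sqrt2\,C_1\eta_0s$, which is false. So $\theta$ belongs to the set $\mathcal C_{s/2}$ of the next round.

In the last round, apply \eqref{eq:key} to matrices $B$ with one nonzero entry. This gives
\[\|\widehat\theta-\theta\|_\infty\le C_1\eta_0\big(1+2K\sqrt p\,\eta_0\big),\]
which is the claimed bound. Finally, two models in $\M_\beta$ at entrywise distance less than $\beta$ have the same signed residual support. \qed

\section{Auxiliary Lemmas}

\subsection{Moment Matching}

\begin{lemma}\label{lem:moment}
Let $\Sigma_0\succeq I/2$. Let $E_0,E_1$ be random symmetric matrices with $\|E_i\|_F\le\xi$, whose entries have the same joint moments of all degrees below $m'$. If $8\sqrt n\,\xi\le1$, the two mixtures $\mathbb E\,\mathcal N(0,\Sigma_0+E_i)^{\otimes n}$ are within $3(4\sqrt n\,\xi)^{m'}$ in total variation.
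\end{lemma}
\begin{proof}
Fix a value $E$, and let $e_j$ be the eigenvalues of $\Sigma_0^{-1/2}E\Sigma_0^{-1/2}$. Then $\sum_je_j^2\le4\xi^2$. Put $\varrho=1/(4\sqrt n\,\xi)\ge2$. For complex $|z|\le\varrho$ we have $|ze_j|\le1/2$. So the density $f_z(x)$ of $\mathcal N(0,\Sigma_0+zE)^{\otimes n}$ extends analytically in $z$ to a neighborhood of this disc. Diagonalizing and integrating each coordinate gives
\[\int|f_z|=\prod_j\Big(\frac{|1+ze_j|}{\operatorname{Re}(1+ze_j)}\Big)^{n/2}\le\prod_j\big(1+4|ze_j|^2\big)^{n/4}\le e^{1/4}.\]
By Cauchy's formula, the coefficient of $z^l$ in $f_z$ has $L^1$ norm at most $e^{1/4}\varrho^{-l}$. For each $x$, this coefficient is a homogeneous polynomial of degree $l$ in the entries of $E$. The terms with $l<m'$ therefore cancel between the two mixtures. At $z=1$, the total variation distance is at most $e^{1/4}\sum_{l\ge m'}\varrho^{-l}\le3\varrho^{-m'}$.
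\end{proof}

\subsection{Randomly Matched Correlations}

The argument below follows \cite{KN,EH}.

\begin{lemma}\label{lem:shuffle}
Under $\mathbb P_0$, let $U_1,\dots,U_N,V_1,\dots,V_N$ be independent standard normal vectors in $\mathbb R^n$. Under $\mathbb P_1$, draw a uniform permutation $\pi$, and let the pairs $(U_j,V_{\pi(j)})$ be independent and jointly Gaussian, with the same marginals and cross-covariance $\rho I$. If $n\rho^2\le1/4$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\sqrt n\,|\rho|$.
\end{lemma}
\begin{proof}
By Mehler's formula, the likelihood ratio of one pair is the kernel of a self-adjoint operator on Gaussian $L^2$ with eigenvalues $\rho^{|\alpha|}$, $\alpha\in\mathbb Z_{\ge0}^n$. The trace of its $2l$-th power is $(1-\rho^{2l})^{-n}=:1+a_l$.

Multiply the likelihood ratios of two permutations $\pi,\pi'$ and integrate under $\mathbb P_0$. Each $l$-cycle of $\pi^{-1}\pi'$ contributes one such trace. So
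\[1+\chi^2(\mathbb P_1\,\|\,\mathbb P_0)=\mathbb E\prod_l(1+a_l)^{N_l},\]
where $N_l$ counts the $l$-cycles of a uniform permutation. Counting permutations with prescribed disjoint cycles shows that $\mathbb E\prod_l\binom{N_l}{j_l}$ equals $\prod_l(l^{j_l}j_l!)^{-1}$ if $\sum_llj_l\le N$, and is zero otherwise. Expanding the product therefore bounds the expectation by $\exp(\sum_la_l/l)$.

Bernoulli's inequality gives $a_l\le\frac43n\rho^{2l}$, so $\sum_la_l/l\le2n\rho^2\le1/2$. Hence $\chi^2\le4n\rho^2$. Total variation is at most $\frac12\sqrt{\chi^2}$.
\end{proof}

\subsection{Concentration Bounds}

For independent standard normals $Z_j$ and weights $a_j\ge0$, \cite[Lemma 1]{LM} gives
\[\mathbb P\Big(\Big|\sum_ja_j(Z_j^2-1)\Big|>2\|a\|_2\sqrt u+2\|a\|_\infty u\Big)\le2e^{-u}.\]
Let $W$ be symmetric and $\op\Sigma\le\kappa$. Apply this bound separately to the positive and negative eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}/n$, each repeated $n$ times. With probability at least $1-4e^{-u}$,
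\begin{equation}\label{eq:LM}
|\langle W,\hS-\Sigma\rangle|\le4\kappa\big(\|W\|_F\sqrt{u/n}+\op W\,u/n\big).
\end{equation}
We need values of $u$ much larger than $n$, so we remove the second term by truncation.

\begin{lemma}\label{lem:test}
Let $W$ be symmetric and $u>0$. Obtain $W^\flat$ from $W$ by setting to zero the eigenvalues of magnitude greater than $\|W\|_F\sqrt{n/u}$. Say that $\theta'\in\M$ passes the test if
\[|\langle W^\flat,\hS-\Sigma'\rangle|\le8\kappa\|W\|_F\sqrt{u/n}.\]
The true model passes with probability at least $1-4e^{-u}$. If $\theta$ and $\theta'$ both pass, then $|\langle W,\Sigma-\Sigma'\rangle|\le17\kappa\|W\|_F\sqrt{u/n}$.
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:LM} applied to $W^\flat$. The magnitudes of the removed eigenvalues sum to at most $\|W\|_F\sqrt{u/n}$. Since $\op{\Sigma-\Sigma'}\le\kappa$, we get $|\langle W-W^\flat,\Sigma-\Sigma'\rangle|\le\kappa\|W\|_F\sqrt{u/n}$. The triangle inequality gives the second claim.
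\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 2012.
\bibitem{BC} A. Bernasconi and B. Codenotti. Spectral analysis of Boolean functions as a graph eigenvalue problem. \emph{IEEE Trans. Comput.} 48, 1999.
\bibitem{BL} P. J. Bickel and E. Levina. Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2008.
\bibitem{CLL} T. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 2011.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 1984.
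\bibitem{Eldan} R. Eldan. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.
\bibitem{EH} D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. \emph{ICML}, 2023. arXiv:2302.03380.
\bibitem{JA} M. Janzamin and A. Anandkumar. High-dimensional covariance decomposition into sparse Markov and independence models. \emph{J. Mach. Learn. Res.} 15, 2014. Numbering follows arXiv:1211.0919.
\bibitem{KN} Zeynep K and B. Nazer. Detecting correlated Gaussian databases. \emph{ISIT}, 2022.
\bibitem{KHC} A. Katiyar, J. Hoffmann and C. Caramanis. Robust estimation of tree structured Gaussian graphical models. \emph{ICML}, 2019. arXiv:1901.08770.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{LZ} S. Lauritzen and P. Zwiernik. Locally associated graphical models and mixed convex exponential families. \emph{Ann. Statist.} 50, 2022. arXiv:2008.04688.
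\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{MVL} S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}, 2020.
\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 2015.
\bibitem{Rothaus} O. S. Rothaus. On ``bent'' functions. \emph{J. Combin. Theory Ser. A} 20, 1976.
\bibitem{RBLZ} A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2, 2008.
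\bibitem{WWR} W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{ISIT}, 2010.
\bibitem{Yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}

\end{document}
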